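# The Oracle Complexity of Minimizing the Maximum of Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the number of first-order queries needed to find an $\varepsilon$-stationary point of the maximum of $k$ smooth nonconvex functions. Suppose that a query returns all $k$ values and one gradient, which is the work of a single subgradient step. With smoothness $L$ and initial gap $\Delta$, the prox-linear method uses $O(kL\Delta/\varepsilon^2)$ queries. We give a randomized algorithm that uses $O(k+k^{2/3}L\Delta/\varepsilon^2)$, and we prove a matching lower bound. In particular, the $\sqrt k$ rate known for averages is impossible for maxima. The complexity returns to $\Theta(kL\Delta/\varepsilon^2)$ if the algorithm is deterministic, sees only the largest function, or pays for each value separately.

## 1 Introduction

Training a neural network to perform well on each of $k$ groups or domains leads to the problem
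$$\min_{x\in\mathbb R^d}F(x),\qquad F(x):=\max_{i\in[k]}f_i(x),$$
with smooth but nonconvex losses $f_i$ (e.g., Sagawa et al., 2020). The usual goal is an approximately stationary point. For $L$-smooth, $G$-Lipschitz losses and initial gap $\Delta$, write
$$S:=L\Delta/\varepsilon^2,\qquad Q:=G^2/\varepsilon^2 .$$
The prox-linear method takes $O(S)$ steps, each using all $k$ gradients (Drusvyatskiy and Paquette, 2019). The subgradient method takes $O(QS)$ steps, each using all $k$ values but only one gradient (Davis and Drusvyatskiy, 2019).

Must a method with the $\varepsilon^{-2}$ rate pay a factor of $k$? For the *average* of $k$ nonconvex functions it need not. Variance reduction lowered the factor to $k^{2/3}$ (Allen-Zhu and Hazan, 2016; Reddi et al., 2016) and then to $\sqrt k$ (Fang et al., 2018). These analyses do not apply to the maximum, because the weights that define its subgradient jump as the iterate moves. To our knowledge, neither a sublinear factor nor a matching lower bound was known.

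We settle the question for the standard forms of first-order access.

| A query returns | Algorithms | Complexity |
|---|---|---|
| all values and one chosen gradient | randomized | $\Theta(\min\{k+k^{2/3}S,\ QS\})$ |
| all values and one chosen gradient | deterministic | $\Theta(\min\{k,Q\}\,S)$ |
| value and gradient of a largest loss | either | $\Theta(\min\{k,Q\}\,S)$ |
| value and gradient of one chosen loss | either | $\Theta(kS)$ |

The lower bounds require $k$ and $S$ to exceed absolute constants, and $S\le Q$. The last condition is vacuous when no Lipschitz bound is imposed.

All our upper bounds follow the template in Algorithm 1. The faster variant keeps a table of old gradients. It combines the table with the current loss values to predict which losses will be largest after a step. It then samples one of these and corrects the step with that loss's true gradient.

> **Algorithm 1: Local descent template**
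> 1. Start at $x=x_0$.
> 2. **repeat:**
> 3. &emsp;Approximately minimize the convex function $F+L\|\cdot-x\|^2$ on a small ball around $x$.
> 4. &emsp;Move $x$ to the point found.
> 5. Return one of the iterates.

## 2 Preliminaries

Norms are Euclidean, and $B(x,r)$ is the closed ball of radius $r$ around $x$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Asymptotic notation hides only absolute constants.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $G$-Lipschitz, where $G=\infty$ is allowed, and $F(x_0)-\inf F\le\Delta$.

The subdifferential $\partial F(x)$ is the convex hull of the gradients of the *active* losses, those with $f_i(x)=F(x)$. For a center $x$, let
$$p_i(y):=f_i(y)+L\|y-x\|^2,\qquad P_x:=\max_i p_i .$$
Each $p_i$ is $L$-strongly convex and $3L$-smooth, so $P_x$ has a unique minimizer $\hat x$. We call $x$ *$\varepsilon$-stationary* if $2L\|x-\hat x\|\le\varepsilon$. This is the usual criterion: $2L(x-\hat x)$ is the gradient of the Moreau envelope at $x$, and it belongs to $\partial F(\hat x)$.

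We consider three oracles.

- The **full-loss oracle** maps $(x,i)$ to $f_1(x),\dots,f_k(x)$ and $\nabla f_i(x)$.
- The **black-box oracle** maps $x$ to $F(x)$ and the gradient of the active loss with the smallest index.
- The **component oracle** maps $(x,i)$ to $f_i(x)$ and $\nabla f_i(x)$.

An algorithm knows $k,L,G,\Delta,\varepsilon$. In every dimension, it must return an $\varepsilon$-stationary point with probability at least $2/3$. Its queries may lie anywhere in $\mathbb R^d$. We assume $S,Q\ge1$, and set
$$r:=\frac{\varepsilon}{2L},\qquad \theta:=\frac{Lr^2}{2}=\frac{\Delta}{8S}.$$

**Lemma 1.** *If $x$ is not $\varepsilon$-stationary and $0<\lambda\le1$, then $\min_{B(x,\lambda r)}P_x\le F(x)-\lambda\theta$.*

*Proof.* Since $\hat x\notin B(x,r)$, the minimizer $v$ of $P_x$ on this ball lies on its boundary. Strong convexity and the optimality of $v$ give $F(x)=P_x(x)\ge P_x(v)+Lr^2/2$. Now apply convexity at $x+\lambda(v-x)$. ∎

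## 3 Algorithms and Analysis

### 3.1 Sampling Against Stored Gradients

Algorithm 2 implements line 3 of the template. Its error depends on the accuracy of the stored gradients $M_i$, but not on their size or their number.

> **Algorithm 2: Corrected worst-loss descent**
>
> **Input:** center $x$, vectors $M_1,\dots,M_k$, step size $\eta$, length $N$.
> 1. Set $B=B(x,r)$ and $y_1=x$.
> 2. **for** $n=1,\dots,N$:
> 3. &emsp;Query the values at $y_n$ and form $m_n(w)=\max_i\{p_i(y_n)+\langle M_i,w-y_n\rangle\}$.
> 4. &emsp;Let $w_n$ minimize $m_n(w)+\|w-y_n\|^2/(2\eta)$ over $B$, with multipliers $q_n$.
> 5. &emsp;Draw $i\sim q_n$, query its gradient at $y_n$, and set $\delta_n=\nabla p_i(y_n)-M_i$.
> 6. &emsp;Set $y_{n+1}=\mathrm{Proj}_B(w_n-\eta\delta_n)$.
> 7. Return $\bar w=\frac1N\sum_n w_n$.

The multipliers in line 4 come from the optimality condition. They form a probability vector $q_n$, supported on the indices that attain $m_n(w_n)$, such that $\bar M_n:=\sum_iq_n(i)M_i$ satisfies
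$$\langle \bar M_n+(w_n-y_n)/\eta,\ v-w_n\rangle\ge0\qquad\text{for all }v\in B. \tag{1}$$

**Lemma 2.** *Suppose that $\|\nabla p_i(y)-M_i\|\le\sigma$ for all $i$ and all $y\in B$. With $\eta=r/(\sigma\sqrt{5N})$, Algorithm 2 makes $2N$ full-loss queries and ensures*
$$\mathbb E\,P_x(\bar w)\le\min_BP_x+\sigma r\sqrt{5/N}.$$

*Proof.* Let $v$ minimize $P_x$ on $B$. Write $\mathbb E_n$ for expectation conditional on everything before the $n$th draw, and put $\bar\delta_n=\mathbb E_n\delta_n$ and $d_n=\|w_n-y_n\|$. By convexity of the $p_i$,
$$
\begin{aligned}
P_x(v)&\ge\sum_iq_n(i)\big[p_i(y_n)+\langle\nabla p_i(y_n),v-y_n\rangle\big]\\
&=m_n(w_n)+\langle\bar M_n,v-w_n\rangle+\langle\bar\delta_n,v-y_n\rangle .
\end{aligned}
$$
The hypothesis gives $P_x(w_n)\le m_n(w_n)+\sigma d_n$ and $\|\delta_n\|\le\sigma$. Hence
$$P_x(w_n)-P_x(v)\le\langle\bar M_n,w_n-v\rangle+\mathbb E_n\langle\delta_n,w_n-v\rangle+2\sigma d_n .$$
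By (1) and the nonexpansiveness of projection, respectively,
$$
\begin{aligned}
2\eta\langle\bar M_n,w_n-v\rangle&\le\|y_n-v\|^2-\|w_n-v\|^2-d_n^2,\\
2\eta\langle\delta_n,w_n-v\rangle&\le\|w_n-v\|^2-\|y_{n+1}-v\|^2+\eta^2\sigma^2 .
\end{aligned}
$$
Since $2\sigma d_n-d_n^2/(2\eta)\le2\eta\sigma^2$, we obtain
$$P_x(w_n)-P_x(v)\le\frac{\|y_n-v\|^2-\mathbb E_n\|y_{n+1}-v\|^2}{2\eta}+\frac52\eta\sigma^2 .$$
Averaging over $n$ and applying Jensen's inequality bounds the expected error by $r^2/(2\eta N)+\frac52\eta\sigma^2=\sigma r\sqrt{5/N}$. ∎

The center moves by at most $r$ per round, so one table can serve for many rounds.

> **Algorithm 3: Local descent with occasional refreshes**
>
> **Input:** an integer $\tau\ge1$.
> 1. Set $T=\lceil80S\rceil$, $\sigma=(\tau+2)Lr$, $N=2000(\tau+2)^2$, and $\eta$ as in Lemma 2.
> 2. **for** $t=0,\dots,T-1$:
> 3. &emsp;If $\tau$ divides $t$, set $M_i=\nabla f_i(x_t)$ for all $i$.
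> 4. &emsp;Let $x_{t+1}$ be the output of Algorithm 2 with center $x_t$.
> 5. Return a uniformly random one of $x_0,\dots,x_{T-1}$.

**Theorem 1.** *Algorithm 3 returns an $\varepsilon$-stationary point with probability at least $4/5$, using $O(k+(k/\tau+\tau^2)S)$ full-loss queries. For $\tau=\lceil k^{1/3}\rceil$, this is*
$$O\big(k+k^{2/3}L\Delta/\varepsilon^2\big).$$

*Proof.* Every $y\in B(x_t,r)$ is within $\tau r$ of the last refresh point. Thus $\|\nabla p_i(y)-M_i\|\le L\tau r+2Lr=\sigma$, and the error in Lemma 2 is $Lr^2/20=\theta/10$. Since $F\le P_{x_t}$ and $P_{x_t}(x_t)=F(x_t)$, Lemma 1 gives
$$\mathbb E F(x_{t+1})\le\mathbb E F(x_t)-\theta\Pr[x_t\text{ is not }\varepsilon\text{-stationary}]+\theta/10 .$$
Summing over $t$ bounds the failure probability by $\Delta/(\theta T)+1/10\le1/5$. The number of queries is $k\lceil T/\tau\rceil+2NT$. ∎

*Remark 1 (Other robust objectives).* Let $\mathcal Q$ be a known closed convex set of probability vectors, such as the one that defines conditional value at risk. The same proof covers $F=\max_{q\in\mathcal Q}\sum_iq(i)f_i$. One replaces the maximum in $m_n$ by the maximum over $\mathcal Q$, and takes $q_n\in\mathcal Q$.

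### 3.2 Deterministic Solvers

The remaining upper bounds use known subroutines.

**Proposition 1.** *An $\varepsilon$-stationary point can be found deterministically with $O(\min\{k,Q\}S)$ black-box or full-loss queries, and with $O(kS)$ component queries.*

*Proof.* Let $B=B(x,r/24)$, and suppose that we can find $y\in B$ with $P_x(y)\le\min_BP_x+\theta/48$. Move to $y$ if $P_x(y)\le F(x)-\theta/48$. Otherwise return $x$, which is $\varepsilon$-stationary by Lemma 1. There are at most $384S+1$ rounds.

It remains to find $y$. A linearization of $p_i$ at a point of $B$ underestimates $p_i$ on $B$ by at most $\frac{3L}2(r/12)^2=\theta/48$. With the component oracle, it therefore suffices to minimize the maximum of the $k$ linearizations at $x$.

With the black-box oracle, query $x$ and then $k$ further points, each minimizing over $B$ the maximum of the linearizations received so far. Two of the $k+1$ answers come from the same loss. The later of these two points has the required accuracy, so the best queried point does too. Alternatively, $O(Q)$ projected subgradient steps suffice, since $P_x$ is $(G+\varepsilon)$-Lipschitz on $B$.

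Finally, two full-loss queries simulate one black-box query. ∎

### 3.3 Lower Bounds

In the next two theorems, $k\ge7$ and $C_0\le S\le Q$, where $C_0$ is an absolute constant.

**Theorem 2.** *Every randomized algorithm needs $\Omega(\min\{k+k^{2/3}S,\ QS\})$ full-loss queries.*

The proof is in Appendix B. To see where the exponent comes from, take $L$ and $\varepsilon$ of order one. A maximum of $m$ losses with orthogonal gradients of length $\sqrt m$ has unit slope, and lowering it requires all $m$ gradients. Using $k$ losses in such batches forces order $k$ queries for a decrease of $k/m$.

To reuse the losses, we must turn their gradients toward new directions. By smoothness this takes distance $\sqrt m$, and $F$ must keep falling along the way. Each cycle of $k$ queries thus consumes order $k/m+\sqrt m$ of the gap, which is smallest at $m\approx k^{2/3}$. The main difficulty is to exclude stationary points off the intended path, where many more than $m$ losses may be tied.

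**Theorem 3.** *The bounds of Proposition 1 are tight:*

1. *Every randomized algorithm needs $\Omega(\min\{k,Q\}S)$ black-box queries.*
2. *Every deterministic algorithm needs $\Omega(\min\{k,Q\}S)$ full-loss queries.*
3. *Every randomized algorithm needs $\Omega(kS)$ component queries.*

The proof is in Appendix C.

## 4 Related Work

**Nonconvex finite minimax.** Besides the prox-linear and subgradient bounds, Thekumparampil et al. (2019) obtain $\tilde O(k\varepsilon^{-3})$ gradient evaluations. Our outer loop is an inexact proximal point method, as in Davis and Grimmer (2019). Li and Pan (2026) address the optimal oracle complexity of the whole weakly convex class. We claim no priority for the $\varepsilon^{-4}$ regime of our table; our contribution concerns the dependence on $k$.

**Unknown smooth pieces.** Zhang and Sra (2025) obtain the $\varepsilon^{-2}$ rate for weakly convex, piecewise smooth functions in the black-box model, with a factor that depends on the number of pieces. The pigeonhole step in Proposition 1 is their idea. Lin and Zhang (2026) accelerate the convex case. Theorem 3(1) shows that in the nonconvex case a linear factor is unavoidable, even for maxima and with randomization.

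**Convex worst-loss minimization.** Abernethy et al. (2022) monitor all group losses, update on a worst-off group, and bound the maximum loss of the average iterate by the regret of online gradient descent. With $M_i=0$, Lemma 2 reduces to that argument. Carmon et al. (2021, 2024) study the component oracle for convex losses. The latter paper uses stored linearizations to sample from a softmax distribution.

**Variance reduction.** The correction $\nabla p_i-M_i$ is the control variate of Johnson and Zhang (2013). The balance between refreshes and sampling noise resembles that of nonconvex SVRG (Allen-Zhu and Hazan, 2016; Reddi et al., 2016). Here the sampling weights may change arbitrarily from one step to the next. The implicit step in line 4 of Algorithm 2 absorbs these changes.

**Lower-bound techniques.** We use chains with dead zones, random rotations and a map that bounds the queries, following Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). Theorem 3 also adapts three devices from convex optimization:

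- hidden sign strings (Nemirovski and Yudin, 1983; Braun et al., 2017);
- hiding a link of the chain in the unqueried half of the losses (Woodworth and Srebro, 2016);
- hiding a link in a random loss (Carmon et al., 2021).

## 5 Discussion

**Limitations.** Algorithm 3 saves gradients at the price of more loss evaluations than the prox-linear method. It also stores $k$ vectors and solves a convex program at each step. Our oracles are exact and our hard instances are high-dimensional. We do not determine the complexity when $G^2\ll L\Delta$, or when the weak convexity parameter is much smaller than $L$.

**Our contribution.** The optimal dependence on the number of losses is $k^{2/3}$, strictly between the rate for averages and that of the prox-linear method. Attaining it requires both randomization and more information than the largest loss provides.

# Appendix

## A Common Tools

### A.1 Ramps and Gates

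For $\ell\ge3$, define
$$\psi_\ell(z)=\int_z^\infty\min\big\{1,\ \mathrm{dist}(t,[-1,1]\cup[\ell,\infty))\big\}\,dt .$$
This function is nonnegative, nonincreasing, $1$-Lipschitz and $1$-smooth. The function $\psi:=\psi_3$ equals $1$ on $[-1,1]$, is at least $1/2$ on $(-\infty,2]$, and vanishes on $[3,\infty)$. On $[2,\infty)$ it satisfies $\psi=(\psi')^2/2$.

For $b\ge1$, let $c_b$ be the odd function with $c_b'(t)=\min\{1,(2-|t|/b)_+\}$. It is the identity on $[-b,b]$, is $(1/b)$-smooth, and satisfies $|c_b|\le3b/2$.

We use the following **composition rule**. Let $\rho\ge0$ be $\lambda$-smooth. Let $g$ be $1$-Lipschitz, $1$-smooth and constant on $[b,\infty)$. Then $g\circ\rho$ is $\sqrt{2\lambda b}$-Lipschitz and $(2b+1)\lambda$-smooth. This follows from the chain rule and $\|\nabla\rho\|^2\le2\lambda\rho$.

Fix $a\ge1$. For *clock* variables $s\in\mathbb R^E$ and *epochs* $e=0,\dots,E$, put
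$$V(s)=22\sum_{e=1}^E\psi_{4a+3}(s_e),\qquad 
\varphi_e(s)=\psi\!\left(\frac{(4a+2-s_e)_+^2+\sum_{e'>e}(s_{e'}-2)_+^2}{a^2}\right),$$
where the first term in the numerator is omitted for $e=0$. The gates $\varphi_e\in[0,1]$ have these properties.

- They are $(\sqrt{12}/a)$-Lipschitz and $(14/a^2)$-smooth, by the composition rule.
- If $\varphi_e>0$, then $s_{e'}<2+\sqrt3a$ for all $e'>e$, and $s_e>2+(4-\sqrt3)a$ when $e\ge1$. Hence near any point at most one gate is nonzero.
- The derivative $\partial\varphi_e/\partial s_{e'}$ vanishes unless $\varphi_e>0$ and $2<s_{e'}<4a+2$.

Call a point *flat* if $\partial F$ contains a vector of norm at most $1/4$ there.

**Lemma 3.** *Suppose that at a flat point, every active loss satisfies*
$$\partial(f_j-V)/\partial s_e\le21\cdot\mathbf 1\{2<s_e<4a+2\}\qquad\text{for }e=1,\dots,E. \tag{2}$$
*Then there is a "current" epoch $e$ with $\varphi_e\equiv1$ near the point. Moreover, $s_e>4a+2$ if $e\ge1$, and $|s_{e+1}|<2$ if $e<E$.*

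*Proof.* If a clock lies in $(-\infty,-2]\cup[2,4a+2]$, every active loss has partial derivative at most $-22+21=-1$ in that clock. This contradicts flatness. So every clock lies in $(-2,2)\cup(4a+2,\infty)$. Take the largest $e$ with $s_e>4a+2$, or $e=0$ if there is none. The argument of $\psi$ in $\varphi_e$ is then zero. ∎

### A.2 Hiding the Coordinates

A *base instance* consists of at most $k$ losses $f_j(\xi,w)$, with hidden variables $\xi\in\mathbb R^H$ and optional public variables $w$. We repeat losses to obtain exactly $k$. We require:

1. The losses are $O(1)$-smooth and $\Gamma$-Lipschitz with $\Gamma\ge1$, and $F(0)-\inf F\le\Delta_0$.
2. For some $b$, we have $\xi_l\,\partial f_j/\partial\xi_l\ge0$ whenever $|\xi_l|\ge b$.

These conditions imply $\langle\nabla_\xi f_j,\xi\rangle\ge-A$, where $A:=\Gamma b\sqrt H$.

Let $R=\max\{14\Gamma+4,16A\}$, and let $U\in\mathbb R^{d\times H}$ have orthonormal columns. Define
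$$\pi(x)=\psi(\|x\|^2/R^2)\,x,\qquad \omega(x)=\int_0^{\|x\|}\min\{(t-R/2)_+,\,7\Gamma+1\}\,dt,$$
$$\tilde f_j(x,w)=f_j(U^\top\pi(x),w)+\omega(x).$$
The map $\pi$ is the identity on $B(0,R)$ and satisfies $\|\pi\|\le2R$. Its Jacobian has norm at most $7$ and is $O(1/R)$-Lipschitz. The function $\omega$ is $1$-smooth. Thus $\tilde f_j$ is $O(\Gamma)$-Lipschitz and $\Lambda$-smooth for an absolute constant $\Lambda\ge1$. The initial gap is still at most $\Delta_0$.

The algorithm is given the rescaled losses
$$v\mapsto\frac{64\Lambda\varepsilon^2}{L}\,\tilde f_j\Big(\frac{Lv}{8\Lambda\varepsilon}\Big)$$
and the initial point $0$. These satisfy Assumption 1 provided that
$$\Delta_0\le\kappa_0S\quad\text{and}\quad\Gamma^2\le\kappa_0Q, \tag{3}$$
where $\kappa_0>0$ is an absolute constant. We describe points in the coordinates $(x,w)=Lv/(8\Lambda\varepsilon)$, and call $(U^\top\pi(x),w)$ the *image* of the point.

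**Lemma 4.** *The image of an $\varepsilon$-stationary point is within distance $1$ of a flat point of the base instance.*

*Proof.* By stationarity, there is a point $(\hat x,\hat w)$ within distance $1/(16\Lambda)$ at which $\max_j\tilde f_j$ has a subgradient $\tilde g$ of norm at most $1/8$. If $\|\hat x\|\ge R-1$, then $\|\tilde g\|\ge(7\Gamma+1)-7\Gamma=1$. So $\|\hat x\|<R-1$, and $\pi$ is the identity near both points.

It follows that $\tilde g=(Ug_\xi+\nabla\omega(\hat x),\,g_w)$ for some $g\in\partial F(U^\top\hat x,\hat w)$. The vector $\nabla\omega(\hat x)$ points along $\hat x$, and its length $t$ is positive only if $\|\hat x\|>R/2$. Therefore
$$\|\tilde g\|^2\ge\|g\|^2-4tA/R+t^2\ge\|g\|^2-(2A/R)^2 .$$
This gives $\|g\|^2\le2/64$, so $(U^\top\hat x,\hat w)$ is flat. ∎

A hidden coordinate becomes *known* when it lies in the support of $\nabla_\xi f_j$ at the image of a query, where $f_j$ is the loss whose gradient is returned. A query is *$\gamma$-tame* if its image has $|\xi_l|\le\gamma$ for every coordinate not known beforehand. We treat the output as one more query.

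**Lemma 5.** *Fix $\gamma>0$ and $T$. Let $U$ be uniformly random and independent of the base instance. If $d$ is large enough in terms of $H,R,T,\gamma$, then for any algorithm and any of the three oracles, the first $T$ queries are all $\gamma$-tame with probability at least $0.99$.*

*Proof.* Condition on the base instance and on the algorithm's random seed. Let $\pi_t=\pi(x_t)$, and let $\mathcal K_t$ be the known set after query $t$. At that query, reveal $U^\top\pi_t$ and then the columns $U_l$ for $l\in\mathcal K_t$. These data determine the oracle's answer. Each choice of what to reveal is a function of the data already revealed.

Let $\mathcal V_t$ be the span of $\pi_1,\dots,\pi_t$ and the revealed columns. Applying to $U$ an orthogonal map that fixes $\mathcal V_t$ pointwise leaves the history unchanged. The conditional law of $U$ is therefore invariant under such maps.

Let $\nu_t$ be the normalized component of $\pi_t$ orthogonal to $\mathcal V_{t-1}$, or zero if that component vanishes. By invariance, $\mathbb E\langle U_l,\nu_t\rangle^2\le1/(d-H-T)$. For large $d$, Markov's inequality and a union bound show that with probability at least $0.99$,
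$$|\langle U_l,\nu_t\rangle|\le\zeta:=\min\Big\{\frac1{2\sqrt{HT}},\frac{\gamma}{4R\sqrt T}\Big\}\qquad\text{for all }l\le H,\ t\le T.$$

On this event, write $\pi_t=\sum_{t'\le t}\alpha_{t'}\nu_{t'}+\sum_{l\in\mathcal K_{t-1}}\beta_lU_l$, omitting zero vectors. Each of the two families is orthonormal, and their matrix of inner products has norm at most $1/2$. Hence $\|\pi_t\|^2\ge\|\alpha\|^2/2$, so $\|\alpha\|\le4R$. For $l\notin\mathcal K_{t-1}$ we conclude that $|\langle U_l,\pi_t\rangle|\le4R\sqrt T\zeta\le\gamma$. ∎

Below, $\kappa>0$ is a sufficiently small absolute constant, and $C_0=25/\kappa$. Thus $\kappa Q\ge\kappa S\ge25$. For randomized algorithms we bound the success probability on a random instance, which implies the same bound on some fixed instance.

## B Proof of Theorem 2

### B.1 The Instance

Take integers $m\ge1$, $n\ge6m$ and $E\ge0$, and set $a=\sqrt m$. The hidden variables are the clocks $s\in\mathbb R^E$ and numbers $y_{e,j}$ for $0\le e\le E$ and $1\le j\le n$. There are no public variables. Define
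$$D_{e,j}=\frac1m\sum_{l<j}\psi(ay_{e,l}),\qquad D_e=D_{e,n+1},$$
$$h_{e,j}=3-c_4(D_{e,j})-a\,c_{3a}(y_{e,j}),\qquad W(y)=\psi\big(-\mathrm{dist}(y,[-1,\infty)^{(E+1)n})\big).$$
The $n+1$ losses are
$$f_0=V+W+2\sum_{e=0}^ED_e-\sum_{e=1}^E\psi(D_{e-1})\big(3+c_2(s_e)\big),$$
$$f_j=f_0+\sum_{e=0}^E\varphi_e\,h_{e,j}\qquad(1\le j\le n).$$
The quantity $D_{e,j}$ measures the unfinished coordinates that precede $j$. It lowers the later losses and so limits ties.

The function $W-1$ is the Moreau envelope of the distance to the convex set $[-1,\infty)^{(E+1)n}+B(0,1)$. It is therefore $1$-smooth and $1$-Lipschitz. Its gradient is coordinatewise nonpositive and is supported on coordinates below $-1$. The gradient has norm $1$ if some coordinate is at most $-3$.

Since $\psi'\le0$, $0\le c_4'\le1$ and $3+c_2\ge0$, every $j\in\{0,\dots,n\}$ satisfies
$$\frac{\partial f_j}{\partial y_{e,l}}\le\frac{\partial W}{\partial y_{e,l}}+\frac{\psi'(ay_{e,l})}{a}-\mathbf 1\{j=l\}\,a\,\varphi_e\,c_{3a}'(y_{e,l}). \tag{4}$$
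Each of the three contributions on the right is nonpositive. With $h_{e,0}:=0$, we also have
$$\frac{\partial(f_j-V)}{\partial s_e}=-\psi(D_{e-1})\,c_2'(s_e)+\sum_{e'}h_{e',j}\frac{\partial\varphi_{e'}}{\partial s_e}. \tag{5}$$

**Regularity.** Each $D_{e,j}$ is nonnegative and $1$-smooth. By the composition rule, $h_{e,j}$ is $O(1)$-smooth, $O(a)$-Lipschitz and bounded by $O(a^2)$. The product $\varphi_eh_{e,j}$ is therefore $O(1)$-smooth and $O(a)$-Lipschitz. The same holds for the sum over $e$, because locally only one gate is nonzero.

Each product $\psi(D_{e-1})(3+c_2(s_e))$ is $O(1)$-smooth and $O(1)$-Lipschitz. Within each sum in $f_0$, the terms use disjoint variables. Hence all losses are $O(1)$-smooth.

We have $F\ge f_0\ge1-6E$ and $F(0)\le4+110aE+2(E+1)n/m$. Thus we may take
$$\Delta_0=O\big((E+1)n/m+aE\big),\qquad\Gamma^2=O\big(m+(E+1)n/m\big). \tag{6}$$
A partial derivative vanishes when its variable is at least $7a$, and is nonpositive when its variable is at most $-7a$. So this is a base instance, with $b=7a$.

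### B.2 Flat Points

**Lemma 6.** *At every flat point, $ay_{E,l}\ge2$ for all $l$.*

*Proof.* Let $g=\sum_jq_j\nabla f_j$ have norm at most $1/4$, where $q$ is a probability vector on the active losses. By (4), $\|g\|\ge\|\nabla W\|$. Hence every $y$-coordinate exceeds $-3$.

*The clocks.* Suppose that $j\ge1$ is active and $\varphi_e>0$. Then $f_j\ge f_0$ gives $h_{e,j}\ge0$. Consequently,
$$0\le h_{e,j}\le3+3a,\qquad -3<y_{e,j}\le3/a,\qquad c'_{3a}(y_{e,j})=1 .$$
The last sum in (5) is therefore at most $(3+3a)\sqrt{12}/a<21$, and it vanishes unless $2<s_e<4a+2$. So Lemma 3 applies. Let $e$ be the current epoch.

*Three consequences of flatness.* Put $z_l=ay_{e,l}$ and $\alpha_l=-\psi'(z_l)$. By (4), the entry of $g$ at $y_{e,l}$ has magnitude at least $\alpha_l/a+aq_l$. Summing squares over $l\in[n]$ gives
$$\sum_l\alpha_l^2\le\frac m{16},\qquad\sum_lq_l^2\le\frac1{16m},\qquad\sum_lq_l\alpha_l\le\frac1{64}. \tag{7}$$
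Since $\psi=(\psi')^2/2$ on $[2,\infty)$, the coordinates with $z_l\ge2$ contribute at most $1/32$ to $D_e$.

*The current epoch is finished.* Suppose that some $z_l<2$, and let $j$ be the first such index. Then $D_{e,j}\le1/32$, so $h_{e,j}>1/2$. Thus $f_0$ is inactive, and every active $l$ has $h_{e,l}>1/2$, that is,
$$z_l+c_4(D_{e,l})<5/2 . \tag{8}$$
By (7), the active indices with $\alpha_l\ge1/2$ have total weight at most $1/32$.

Every other active index has $\alpha_l<1/2$ and $z_l<5/2$, which forces $|z_l|<3/2$. By (8), it then has $D_{e,l}<4$. Each such index contributes at least $1/(2m)$ to $D_{e,l'}$ for all $l'>l$, so there are at most $8m$ of them. By (7) and Cauchy–Schwarz, their total weight is at most $\sqrt{8m/(16m)}=1/\sqrt2$.

Since $1/32+1/\sqrt2<1$, this is a contradiction. Hence all $z_l\ge2$, and $D_e\le1/32$.

*The current epoch is the last.* If $e<E$, then $\psi(D_e)=1$ and $|s_{e+1}|<2$. By (5), every loss has derivative at most $-1$ in $s_{e+1}$, which contradicts flatness. So $e=E$. ∎

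### B.3 Counting Queries

Consider an algorithm that makes fewer than $(E+1)n/2$ queries. By Lemma 5, with probability at least $0.99$ all of its queries and its output are $(1/a)$-tame. At a tame query, the gradient of $f_j$ can involve an unknown coordinate in only two ways.

- It can involve $y_{e,j}$ for the single epoch with $\varphi_e>0$. For $e\ge1$ this requires $s_e>2$, so $s_e$ is already known.
- It can involve a clock $s_e$ if $D_{e-1}<3$. Each unknown coordinate of epoch $e-1$ contributes $1/m$ to $D_{e-1}$, so more than $n-3m$ coordinates of that epoch are already known.

Suppose that the output is $\varepsilon$-stationary. By Lemmas 4 and 6, its image is within distance $1$ of a point with all $y_{E,l}\ge2/a$. Each unknown coordinate of epoch $E$ contributes at least $1/m$ to the squared distance. So at least $n-m$ coordinates of that epoch are known.

By backward induction using the two cases above, every epoch has at least $n-3m\ge n/2$ known coordinates. But each query reveals at most one $y$-coordinate, a contradiction. The algorithm therefore succeeds with probability at most $0.01$.

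### B.4 Choice of Parameters

By (6), the instance has at most $k$ losses and satisfies (3) whenever
$$6m\le n\le k-1,\qquad m\le\kappa Q,\qquad (E+1)n/m\le\kappa S,\qquad aE\le\kappa S .$$

First take $E=0$, $m=\lfloor\min\{\kappa Q,(k-1)/6\}\rfloor$ and $n=\min\{k-1,\lfloor\kappa Sm\rfloor\}$. This gives the lower bound $\Omega(\min\{k,QS\})$.

Next take $m=\lfloor\min\{\kappa Q,((k-1)/6)^{2/3}\}\rfloor$. If $\kappa S\ge6a$, let $n=\lfloor6am\rfloor$ and $E+1=\lfloor\kappa S/(6a)\rfloor$. This gives the lower bound
$$\Omega(mS)=\Omega(\min\{k^{2/3}S,\ QS\}).$$
If instead $\kappa S<6a$, then $mS=O(\min\{k,QS\})$, so the first choice already gives $\Omega(mS)$.

The larger of the two bounds proves Theorem 2. ∎

## C Proof of Theorem 3

Set $a=1$, $E=\lfloor\kappa S\rfloor$ and $n=2\lfloor\min\{k-1,\kappa Q\}/4\rfloor$. The hidden variables are the clocks $s\in\mathbb R^E$. The first two constructions also have public variables $w\in\mathbb R^n$. For $0\le e<E$, let
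$$K_e(s)=\varphi_e(s)\big(3-c_2(s_{e+1})\big)\in[0,6].$$

By the gate properties, each construction below is a base instance with $b=7$, $\Delta_0=O(E)$ and $\Gamma^2=O(E+n)$. Hence (3) holds. Each also satisfies (2) everywhere: the only positive contributions arise when $2<s_e<6$, and they total at most $\max\{6\sqrt{12},8\}<21$.

Suppose that a flat point has current epoch $e<E$, and let $q$ be the weights of a subgradient of norm at most $1/4$. All losses then have nonpositive derivative in $s_{e+1}$. In each construction we show that the losses with derivative at most $-1$ have weight more than $1/4$, which is a contradiction. Thus flat points have $s_E>6$. By Lemma 4,
$$\text{the image of every }\varepsilon\text{-stationary point has }s_E>5. \tag{9}$$

In the first and third constructions, as long as all queries are $1$-tame, the known clocks form a set $\{1,\dots,e\}$. We call this period *stage $e$*. It can end only when the returned loss contains $K_e$ and $\varphi_e>0$. By (9), a tame output can succeed only after stages $0,\dots,E-1$ have ended.

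### C.1 The Black-Box Oracle

Let $\chi(t)=1-\psi((t-1)_+)$. This function is $1$-smooth and $1$-Lipschitz, equals $0$ for $t\le2$, and equals $1$ for $t\ge4$. Draw independent uniform signs $\beta_{e,j}$, and define the $2n+1$ losses
$$f_0=V+1+\sum_{e<E}K_e,\qquad f_j^\pm=V\pm\Big(\sqrt n\,w_j-8\sum_{e=1}^E\beta_{e,j}\chi(s_e)\Big),$$
in the order $f_0,f_1^+,f_1^-,f_2^+,\dots$.

**Flat points.** Since $f_j^++f_j^-<2f_0$, at most one loss in each pair is active. The $w_j$-entry of the subgradient therefore has magnitude $\sqrt n(q_j^++q_j^-)$. Cauchy–Schwarz gives $q_0\ge3/4$. As $\partial f_0/\partial s_{e+1}\le-1$, this proves (9).

**Queries.** Condition on $U$ and the random seed. We expose the signs gradually, stopping at the first query that is not tame.

Consider a query in stage $e\ge1$, and assume inductively that all signs of earlier stages are exposed. Signs of later stages do not affect the answer. For $j\in[n]$ and $\varsigma\in\{\pm1\}$, let
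$$v_j(\varsigma)=\Big|\sqrt n\,w_j-8\sum_{e'<e}\beta_{e',j}\chi(s_{e'})-8\varsigma\chi(s_e)\Big| .$$
Scan the pairs $(j,\varsigma)$ in decreasing order of $v_j(\varsigma)$, breaking ties by increasing $j$. At each pair, expose $\beta_{e,j}$ if it is not yet exposed. Stop at the first pair with $\varsigma=\beta_{e,j}$.

The scan identifies the first largest loss among the $f_j^\pm$, together with its value and gradient. So the exposed signs determine the oracle's answer. Call an exposure a *hit* if it stops the scan. Each exposure is a hit with conditional probability $1/2$, and each query produces at most one hit.

If the query ends the stage, then $f_0$ is active and $s_e>4$. In that case $v_j(\beta_{e,j})\le7$ and $v_j(-\beta_{e,j})\ge9$ for every $j$. All incorrect pairs then precede all correct ones, so every sign of the stage has been exposed. This continues the induction.

A successful tame run thus makes at least $(E-1)n$ exposures. By Hoeffding's inequality, that many fair trials contain fewer than $(E-1)n/4$ hits with probability at most $\exp(-(E-1)n/8)\le\exp(-3)$. By Lemma 5, an algorithm that makes fewer than $(E-1)n/4=\Omega(\min\{k,Q\}S)$ queries succeeds with probability below $0.1$.

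### C.2 Deterministic Algorithms

For sets $J_0,\dots,J_{E-1}\subset[n]$ of size $n/2$, define the $n$ losses
$$f_j=V-\sum_{e:\,j\in J_e}\varphi_e\,c_2(s_{e+1})+\sqrt n\Big(w_j-\frac1n\sum_lw_l\Big).$$
Here $F\ge-3$, since the last term averages to zero over $j$.

**Flat points.** The $w$-part of the subgradient is $\sqrt n(q-\mathbf 1/n)$. Hence $\|q-\mathbf 1/n\|_1\le1/4$, and $J_e$ has weight at least $3/8$. Its losses have derivative at most $-1$ in $s_{e+1}$, which proves (9).

**Queries.** Take $d>E+En/2$. Split the queries into blocks $e=0,\dots,E-1$ of length $n/2$. During block $e$, answer as if $s_{e+1}=\dots=s_E=0$ and the requested index were outside $J_e$.

At the end of the block, choose $J_e$ to avoid the indices requested in it. Choose the column $U_{e+1}$ orthogonal to the earlier columns and to $\pi(x_t)$ for all queries so far.

All answers agree with the final instance. Indeed, the later clocks are exactly zero at these queries, so the later gates vanish nearby. The values do not depend on $J_e$, because $c_2(0)=0$. The requested gradients have no component along a later clock.

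If the algorithm makes fewer than $En/2$ queries, treat its output as a query and complete the blocks arbitrarily. The image of the output then has $s_E=0$. By (9), the output is not $\varepsilon$-stationary.

### C.3 The Component Oracle

Draw $j_0,\dots,j_{E-1}$ independently and uniformly from $[k]$, and define
$$f_j=V+\sum_{e:\,j_e=j}K_e .$$

**Flat points.** In a current epoch $e<E$ we have $K_e>1$. So $f_{j_e}$ is the only active loss. Its derivative in $s_{e+1}$ is at most $-1$, which proves (9).

**Queries.** Condition on $U$ and the random seed. Tame queries before stage $e$ reveal nothing about $j_e$. A tame query in stage $e$ depends on $j_e$ only through whether the requested index equals it. The stage cannot end before this happens.

Given the past, the stage therefore ends within $\lfloor k/2\rfloor$ tame queries with probability at most $1/2$. By the Azuma–Hoeffding inequality, more than $3E/4$ stages end this quickly with probability at most $\exp(-E/8)$. Otherwise, completing all stages takes at least $Ek/8$ queries. By Lemma 5, an algorithm that makes fewer than $Ek/8=\Omega(kS)$ queries succeeds with probability below $0.1$. ∎
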